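\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\av}{\operatorname{av}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{Minimax rates for the covariance of L\'evy processes with unequal and time-varying jump activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

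\begin{document}
\maketitle

\begin{abstract}
We estimate the Brownian covariance of a two-dimensional process with independent increments from $n$ equidistant observations on $[0,1]$. The co-jumps have activity index $r$ and the components have indices $r_1\le r_2$. For L\'evy processes we find the minimax rate. It beats the known rate $n^{-1/2}\vee(n\log n)^{(r-2)/2}$ by a power of $n$ whenever $1\le r_1<r$. We then let the L\'evy measure depend on time and find the minimax rate again, with its exact logarithmic factors except on one boundary set of indices. There is a transition at $r_1+r_2=2+r$, below which stationarity can be dropped at no cost. For $r_1=r_2=\beta$ the rate is $n^{-1/2}\vee(n^{(r-2)/2}/\log\log n)$ at the transition and $n^{-1/2}\vee(n^{(r-2)/(2\beta-r)}/\log n)$ above it. These two rates are attained by averaging spectral estimators along a hyperbola of frequencies.
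\end{abstract}

\section{Introduction}

In jump models for asset prices, two assets move together through their Brownian parts and through their common jumps, or co-jumps. High-frequency data allow us to separate these sources of dependence. How accurately this can be done depends on the activity of the small jumps.

In one dimension the benchmark is due to \citet{JR}. For L\'evy processes with jump activity $r$, the minimax rate for the Brownian variance is
\begin{equation}\label{old}
n^{-1/2}\vee(n\log n)^{(r-2)/2}.
\end{equation}
They also show that the threshold estimator of \citet{M09} has the same polynomial order, up to an arbitrarily small loss, for general It\^o semimartingales. Recently \citet{Liu} proved that the logarithm is lost when the jump compensator may react to the path, and that the time variation of the compensator governs the rates for leverage and volatility of volatility.

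In two dimensions, \citet{M17} studied the truncated realized covariance under stable small jumps and found that its speed depends on both marginal indices. The minimax theory starts with \citet{P19}, the work closest to ours. She obtains the rate \eqref{old} for the co-integrated volatility of a L\'evy process, with $r$ now measuring only the co-jumps, through $\int(1\wedge|x_1x_2|^{r/2})F(dx)$. In her Section 7 she leaves open whether this rate can be attained for It\^o semimartingales. A data-driven version of her estimator, with nearly the same rate, is given in \citet{P20}.

Our aim is to determine how the remaining jumps affect the problem. We attach to the components their own indices $1\le r_1\le r_2\le2$ and strengthen the minimax theorem of \citet{P19} in two ways.

First, for L\'evy processes the minimax rate is
\[
n^{-1/2}\vee(n\log n)^{-\frac{\alpha(2-r)}{2(2\alpha-r)}},\qquad \alpha=r\wedge r_1 .
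\]
Here $r$ is taken, without loss of generality, to be at most the harmonic mean of $r_1$ and $r_2$. This rate equals \eqref{old} if $r\le r_1$ and is faster by a power of $n$ otherwise.

Second, and this is the main contribution, we remove the stationarity of the jumps. Apart from a boundary case, the L\'evy rate remains valid if $r_1+r_2<2+r$. If $r_1+r_2\ge2+r$ a new rate appears, which is strictly slower unless it is parametric. For $r=1$ and $r_1=r_2=7/4$, for instance, it is $n^{-2/5}/\log n$ instead of $n^{-1/2}$. In contrast with dimension one, a deterministic time dependence of the L\'evy measure can thus cost a power of $n$, even though the covariance matrix is constant. In particular, \eqref{old} does not extend to It\^o semimartingales.

The reason is that compensated asymmetric jumps carry a drift. If the asymmetries of the two components vary together in time, these drifts resemble a Brownian correlation. The remaining differences between the two situations can be concealed by co-jumps.

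We build on the spectral estimators of \citet{JR} and \citet{P19}. Matching two characteristic exponents on a band of frequencies is the lower bound method of \citet{JR}; see also \citet{BT}. We combine it with the classical method of two priors \citep[Chapter 2]{T}. The new ingredients are the averaging along a hyperbola and a prior on L\'evy measures whose contributions telescope across scales.

Sections \ref{model} and \ref{ass} introduce the model and the assumptions, and Section \ref{res} states the results. Section \ref{coj} relates the co-jump index to the marginal indices. The upper and lower bounds are proved in Sections \ref{up} and \ref{low}. Section \ref{disc} compares the rates.

\section{The underlying model}\label{model}

Let $X=(X^{(1)},X^{(2)})$ have independent increments, with $X_0=0$ and $\E e^{i\langle u,X_t\rangle}=\exp\int_0^t\Psi_s(u)\,ds$, where
\[
\Psi_t(u)=i\langle u,b_t\rangle-\tfrac12\langle Cu,u\rangle+\int_{\R^2}\big(e^{i\langle u,x\rangle}-1-i\langle u,h(x)\rangle\big)F_t(dx)
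\]
and $h(x)=(x_1\mathbf 1_{\{|x_1|\le1\}},x_2\mathbf 1_{\{|x_2|\le1\}})$. The drift $b_t$ and the L\'evy measure $F_t$ are deterministic and measurable in $t$. The covariance matrix $C$ is constant. If $b_t$ and $F_t$ are constant as well, $X$ is a L\'evy process.

We observe $\Delta_jX=X_{j/n}-X_{(j-1)/n}$ for $j=1,\dots,n$, and our target is the co-integrated volatility $C^{12}$. Write $\av(Y_j)=n^{-1}\sum_{j=1}^nY_j$ and
\[
\phi_j(u)=\E e^{i\langle u,\Delta_jX\rangle},\qquad \phi(u)=\av(\phi_j(u)),\qquad\widehat\phi(u)=\av\big(e^{i\langle u,\Delta_jX\rangle}\big).
\]

\section{Assumptions}\label{ass}

Fix $M>0$ and indices with
\begin{equation}\label{range}
1\le r_1\le r_2\le2,\qquad 0<r<2,\qquad r\le\frac{2r_1r_2}{r_1+r_2}.
\end{equation}
We put $q=r/2$ throughout. By Lemma \ref{harm}, the last restriction loses no generality. Let $\|C\|_\infty$ be the largest absolute row sum of $C$. The following bounds are required for all $t\in[0,1]$ and $k=1,2$.

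\medskip
\noindent\emph{Assumption (1-M).} $\|C\|_\infty\le M$ and $|b^{(k)}_t|\le M$.

\smallskip
\noindent\emph{Assumption (2-M).} $\int(1\wedge|x_1x_2|^{r/2})F_t(dx)\le M$.

\smallskip
\noindent\emph{Assumption (3-M).} $\int(1\wedge|x_k|^{r_k})F_t(dx)\le M$.

\begin{remark}
The setting of \citet{P19} corresponds to L\'evy processes with $r_1=r_2=2$. Assumption (3-M) then does not restrict the jump activity. It is absent from her definition of the class, but a bound of this kind enters her estimate of the stochastic error, and no uniform result holds without one. Indeed, add to the components of a Brownian motion two independent compound Poisson processes with standard normal jumps and intensity $\Lambda$. Given the numbers of jumps $N_1,N_2$, an increment is normal with covariance $C/n+\operatorname{diag}(N_1,N_2)$. For fixed $n$ and $\Lambda\to\infty$, the total variation distance between the samples for any two values of $C$ tends to zero.

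For L\'evy processes the bound on the drift is only a convenience, since our estimators depend on the data through $|\widehat\phi|$.
\end{remark}

\section{Theoretical results}\label{res}

The letter $K$ denotes constants that depend only on $(M,r,r_1,r_2)$ and on the tuning constant $c$ below. We write $a_n\asymp a_n'$ if $a_n/K\le a_n'\le Ka_n$. All estimates are meant for large $n$.

\begin{defn}
The class $\cA$ consists of the processes of Section \ref{model} that satisfy Assumptions (1-M), (2-M) and (3-M). The class $\cL$ consists of the L\'evy processes in $\cA$.
\end{defn}

For $s>r/2$ let
\[
\gamma(s)=\frac{s(2-r)}{2(2s-r)} .
\]
This function is strictly decreasing, with $\gamma(1)=1/2$ and $\gamma(r)=(2-r)/2$. The rates are
\begin{align}
w_n(\cL)&=n^{-1/2}\vee(n\log n)^{-\gamma(r\wedge r_1)},\label{wL}\\
w_n(\cA)&=\begin{cases}
w_n(\cL)&\text{if }r_1+r_2<2+r,\\[2pt]
n^{-1/2}\vee\dfrac1{\ell_n}\Big(n\,(n\log n)^{\frac{r_2-r_1}2}\Big)^{-\frac{2-r}{2r_2-r}}&\text{if }r_1+r_2\ge2+r,
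\end{cases}\label{wA}
\end{align}
where
\[
\ell_n=\begin{cases}
1&\text{if }r_1<r_2,\\
\log\log n&\text{if }r_1=r_2=1+r/2,\\
\log n&\text{if }r_1=r_2>1+r/2.
\end{cases}
\]
For the class $\cA$ we assume that
\begin{equation}\label{edge}
r_2<2\quad\text{or}\quad r_1>r .
\end{equation}
This includes $r_1=r_2=2$. In the remaining boundary case we obtain the rate up to a logarithmic factor; see Section \ref{disc}.

For $u=(u_1,u_2)\in[1,\infty)^2$ put $\tilde u=(u_1,-u_2)$ and
\[
\widehat S(u)=\frac n{2u_1u_2}\big(\log|\widehat\phi(\tilde u)|-\log|\widehat\phi(u)|\big),
\]
with $\widehat S(u)=0$ if one of the moduli vanishes. For $u_1=u_2$ this is the estimator of \citet{P19}. Our estimator is the average
\[
\widehat C_n^{12}=\frac1{|\cU_n|}\sum_{u\in\cU_n}\widehat S(u)
\]
over a set of frequencies $\cU_n$, which we now specify.

Call the rate \emph{parametric} if $w_n=n^{-1/2}$ for large $n$. Otherwise $\sqrt n\,w_n$ exceeds a positive power of $n$. Let $U=\sqrt n$ if the rate is parametric, or if the class is $\cA$ and $r_1=2$. In all other cases let $U=\sqrt{n\log n}$. Set
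\begin{equation}\label{V}
V=\big(nU^{r_2-r_1}\big)^{-1/(r_2-q)} .
\end{equation}
With a constant $c\in(0,1)$, we choose:
\begin{itemize}
\item[(a)] $\cU_n=\{(cU,cU)\}$ for $\cL$, and also for $\cA$ if $r\le r_1$ and $r_1+r_2<2+r$;
\item[(b)] $\cU_n=\{(1,cU)\}$ for $\cA$ if $r_1<r$;
\item[(c)] $\cU_n=\{(c2^{-l}U,\ c2^l/(UV)):l=0,\dots,N\}$ for $\cA$ if $r_1+r_2\ge2+r$, where $N=0$ if $r_1<r_2$ and $N=\lfloor\log_2(U^2V)\rfloor$ if $r_1=r_2$.
\end{itemize}

\begin{theorem}\label{upbo}
Assume \eqref{range}. Let $\cC=\cL$, or let $\cC=\cA$ and assume \eqref{edge}. If $c$ is small enough, depending on $(M,r,r_1,r_2)$, then
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{X\in\cC}\Pm\big(|\widehat C^{12}_n-C^{12}|\ge A\,w_n(\cC)\big)=0 .
\]
\end{theorem}

No estimator does better, so \eqref{wL} and \eqref{wA} are the minimax rates.

\begin{theorem}\label{lobo}
For $\cC$ as in Theorem \ref{upbo} there is $A>0$ such that
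\[
\liminf_{n\to\infty}\inf_{T_n}\sup_{X\in\cC}\Pm\big(|T_n-C^{12}|\ge A\,w_n(\cC)\big)\ge\frac14,
\]
where $T_n$ ranges over all measurable functions of the observations.
\end{theorem}

\section{Co-jump index and marginal activity}\label{coj}

\citet{P19} identified the harmonic mean of the marginal indices as the critical co-jump index of totally dependent stable processes. No other dependence structure gives a larger one.

\begin{lemma}\label{harm}
Let $\bar r=2r_1r_2/(r_1+r_2)$. Assumption (3-M) implies $\int(1\wedge|x_1x_2|^{\bar r/2})F_t(dx)\le2M$.
\end{lemma}

\begin{proof}
The weights $\bar r/(2r_1)$ and $\bar r/(2r_2)$ add up to one. Hence $|x_1x_2|^{\bar r/2}\le|x_1|^{r_1}\vee|x_2|^{r_2}$.
\end{proof}

A class with $r>\bar r$ therefore lies between the classes with index $\bar r$ and constants $M$ and $2M$, and has the same rate as they do.

The influence of the co-jumps at frequency $u$ is measured by
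\[
J(u)=\frac1{u_1u_2}\int_0^1\!\!\int(1\wedge u_1|x_1|)(1\wedge u_2|x_2|)F_t(dx)\,dt .
\]
By a \emph{dyadic hyperbola} we mean a family $u^{(l)}=(2^{-l}u_1,2^lu_2)$, $l=0,\dots,N$, contained in $[1,\infty)^2$. The sum of $J$ over such a family obeys the same kind of bound as a single term.

\begin{lemma}\label{J}
For $X\in\cA$ and $u\in[1,\infty)^2$,
\[
J(u)\le M\min\big\{(u_1u_2)^{q-1},\ u_2^{-2\gamma(r_1)}\big\}.
\]
On a dyadic hyperbola, $\sum_lJ(u^{(l)})\le K(u_1u_2)^{q-1}$.
\end{lemma}

\begin{proof}
Let $y_k=1\wedge u_k|x_k|$. Since $u_k\ge1$,
\[
\int y_1^{r_1}dF_t\le Mu_1^{r_1},\qquad\int(y_1y_2)^qdF_t\le M(u_1u_2)^q .
\]
The first bound follows from $y_1y_2\le(y_1y_2)^q$. Next let $\eta=(r_1-1)/(r_1-q)\in[0,1)$, so that $r_1(1-\eta)+q\eta=1$. Then $y_1y_2\le y_1^{r_1(1-\eta)}(y_1y_2)^{q\eta}$, and H\"older's inequality gives $\int y_1y_2\,dF_t\le Mu_1u_2^{q\eta}$. This is the second bound, because $1-q\eta=2\gamma(r_1)$.

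For the sum, let $z_k=1\wedge|x_k|$ and $f(s)=(1\wedge s)/s^q\le1$. If $x_1x_2\ne0$, the value of $y_1y_2$ at $u^{(l)}$ is
\[
(u_1u_2z_1z_2)^qf(2^{-l}u_1z_1)f(2^lu_2z_2).
\]
It remains to use $\sup_{s>0}\sum_{l\in\mathbb Z}f(2^ls)<\infty$ and $z_1z_2\le1\wedge|x_1x_2|$.
\end{proof}

\section{Upper Bound}\label{up}

\subsection{The bias-variance decomposition}

Define $S(u)$ like $\widehat S(u)$, with $\phi$ in place of $\widehat\phi$. Then
\[
\widehat S(u)-C^{12}=D(u)+H(u),\qquad D(u)=S(u)-C^{12},\qquad H(u)=\widehat S(u)-S(u).
\]
Let $\bar b_j$ and $\bar F_j$ be the means of $b_t$ and $F_t$ over the $j$th sampling interval. They satisfy the assumptions of Section \ref{ass}. Put
\begin{align*}
\psi_{k,j}(v)&=iv\bar b_j^{(k)}+\int\big(e^{ivx_k}-1-ivx_k\mathbf 1_{\{|x_k|\le1\}}\big)\bar F_j(dx),\\
Z_j(u)&=\frac1n\int(e^{iu_1x_1}-1)(e^{iu_2x_2}-1)\bar F_j(dx).
\end{align*}
With $A_j=e^{\psi_{1,j}(u_1)/n}$ and $B_j=e^{\psi_{2,j}(u_2)/n}$ we have
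\begin{equation}\label{fact}
\phi_j(u)=e^{-\langle Cu,u\rangle/(2n)}A_jB_je^{Z_j(u)},\qquad|A_jB_je^{Z_j(u)}-A_jB_j|\le|Z_j(u)| .
\end{equation}
The inequality holds because the exponential is $1$-Lipschitz on the left half-plane. Replacing $u$ by $\tilde u$ replaces $B_j$ by $\overline{B_j}$. For $v\ge1$ and $u'\in\{u,\tilde u,2u,2\tilde u\}$,
\begin{equation}\label{basic}
|\psi_{k,j}(v)|\le3Mv^{r_k},\qquad\av|Z_j(u')|\le\frac{4u_1u_2}nJ(u).
\end{equation}
Here we used $|e^{is}-1-is|\le2|s|^{r_k}$ and $|e^{is}-1|\le2\wedge|s|$.

For the class $\cA$, call $u\in[1,\infty)^2$ \emph{admissible} if $24Mu_k^{r_k}\le n$ for $k=1,2$. For the class $\cL$, every $u\in[1,\infty)^2$ is admissible.

\subsection{Bounding the deterministic error}

Time dependence produces a second source of bias, controlled by
\[
I(u)=\frac{u_2^{r_2-1}}{nu_1}\av|\im\psi_{1,j}(u_1)|\le\frac{3M}n\,u_1^{r_1-1}u_2^{r_2-1}.
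\]

\begin{lemma}\label{det}
Let $u$ be admissible. Then $|\phi(u)|$ and $|\phi(\tilde u)|$ are at least $\lambda(u):=\frac12e^{-3M|u|^2/n}$. Moreover,
\[
|D(u)|\le J(u)\ \text{ on }\cL,\qquad|D(u)|\le K\big(J(u)+I(u)\big)\ \text{ on }\cA .
\]
\end{lemma}

\begin{proof}
For a L\'evy process,
\[
-n\log|\phi(u)|=\tfrac12\langle Cu,u\rangle+\int(1-\cos\langle u,x\rangle)F(dx)\le3M|u|^2,
\]
and likewise at $\tilde u$. Subtraction gives $D(u)=(u_1u_2)^{-1}\int\sin(u_1x_1)\sin(u_2x_2)F(dx)$.

On $\cA$, admissibility and \eqref{basic} give $|A_j-1|\le1/8$ and $|B_j-1|\le1/8$. The inequality $y_1y_2\le(y_1^2+y_2^2)/2$ gives $u_1u_2J(u)\le M(u_1^{r_1}+u_2^{r_2})/2\le n/24$, so $\av|Z_j(u)|\le1/6$. Hence
\[
|\av(A_jB_j)|\ge\tfrac34,\qquad|\av(A_jB_je^{Z_j(u)})|\ge\tfrac12,
\]
and the same holds at $\tilde u$. This proves the lower bound on $|\phi|$.

The Gaussian factor in \eqref{fact} contributes exactly $C^{12}$ to $S(u)$. By \eqref{fact} and \eqref{basic}, deleting the factors $e^{Z_j}$ changes each of the two logarithms by at most $8u_1u_2J(u)/n$. Therefore
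\[
|D(u)|\le8J(u)+\frac{Kn}{u_1u_2}\Big||\av(A_j\overline{B_j})|^2-|\av(A_jB_j)|^2\Big| .
\]
Expanding the squares, we find
\[
|\av(A_j\overline{B_j})|^2-|\av(A_jB_j)|^2=\frac2{n^2}\sum_{j,j'}\im(A_j\overline{A_{j'}})\,\im(B_j\overline{B_{j'}}).
\]
The first factor has modulus at most $(|\im\psi_{1,j}(u_1)|+|\im\psi_{1,j'}(u_1)|)/n$, and the second at most $6Mu_2^{r_2}/n$. The claim follows.
\end{proof}

\begin{lemma}\label{I}
If $r_1=r_2=\beta>1$, then $\sum_lI(u^{(l)})\le K(u_1u_2)^{\beta-1}/n$ on every dyadic hyperbola.
\end{lemma}

\begin{proof}
Let $\rho(s)=s\wedge s^3$. Since $|\sin s-s|\le2\rho(|s|)$, we have for $v\ge1$
\[
|\im\psi_{1,j}(v)|\le M\rho(v)+2\int\rho\big(v(1\wedge|x_1|)\big)\bar F_j(dx).
\]
As $1<\beta<3$, the sums $\sum_{l\in\mathbb Z}\rho(2^ls)/(2^ls)^\beta$ are bounded uniformly in $s>0$. By Assumption (3-M), the numbers $v_l=2^{-l}u_1$ thus satisfy $\sum_{l=0}^Nv_l^{-\beta}|\im\psi_{1,j}(v_l)|\le K$ for each $j$. Finally,
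\[
I(u^{(l)})=n^{-1}(u_1u_2)^{\beta-1}v_l^{-\beta}\av|\im\psi_{1,j}(v_l)|.\qedhere
\]
\end{proof}

\subsection{Bounding the stochastic error}

Our frequencies may have $u_1u_2$ much smaller than $n$. Bounding the two logarithms in $\widehat S$ separately is then too crude, and we must use their cancellation.

\begin{lemma}\label{sto}
For admissible $u$ there is an event $\Omega(u)$ with $\Pm(\Omega(u)^c)\le8/(n\lambda(u)^2)$ such that
\[
\E\big[|H(u)|\mathbf 1_{\Omega(u)}\big]\le\frac K{\lambda(u)^4}\bigg(\frac1{\sqrt n}+\sqrt{\frac{J(u)}{u_1u_2}}\bigg).
\]
\end{lemma}

\begin{proof}
Let $s_k$ and $c_k$ be the sequences $\sin(u_k\Delta_jX^{(k)})$ and $\cos(u_k\Delta_jX^{(k)})$, indexed by $j$. For a sequence $Y$ put $\|Y\|^2=\av(\E Y_j^2)$. We first show that
\begin{equation}\label{sines}
\|s_k\|\le\frac{Ku_k}{\sqrt n},\qquad\|s_1s_2\|\le K\varsigma,\qquad\text{where }\varsigma=\frac{u_1u_2}n+\sqrt{\frac{u_1u_2J(u)}n}.
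\end{equation}
Write $\Delta_jX=W+R$, where $W$ is normal with mean zero and covariance $C/n$, and is independent of $R$. Then $|s_{k,j}|\le u_k|W_k|+|\sin(u_kR_k)|$, and
\[
\E\sin^2(u_kR_k)\le|\psi_{k,j}(2u_k)|/(2n)\le Ku_k^2/n .
\]
This gives the first bound, and also
\[
\E(s_{1,j}s_{2,j})^2\le K(u_1u_2/n)^2+K\big|\operatorname{Cov}\big(\cos(2u_1R_1),\cos(2u_2R_2)\big)\big|.
\]
The inequality in \eqref{fact} compares the characteristic function of $R$ with the product of its marginal ones. The covariance is thus at most $(|Z_j(2u)|+|Z_j(2\tilde u)|)/2$ in modulus. Now \eqref{basic} yields \eqref{sines}.

Let $\widehat\Gamma=|\widehat\phi(\tilde u)|^2-|\widehat\phi(u)|^2$ and $\Gamma=|\phi(\tilde u)|^2-|\phi(u)|^2$. The addition formulas give
\[
\widehat\Gamma=4\av(c_1c_2)\av(s_1s_2)-4\av(s_1c_2)\av(c_1s_2),
\]
and $\Gamma$ is obtained by replacing each average by its expectation. If $Y$ and $Y'$ are each sequences of independent variables, the Cauchy--Schwarz inequality gives
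\[
\E\big|\av(Y)\av(Y')-\E\av(Y)\,\E\av(Y')\big|\le2\|Y\|\|Y'\|/\sqrt n .
\]
With \eqref{sines} we obtain $\E|\widehat\Gamma-\Gamma|\le K\varsigma/\sqrt n$ and $|\Gamma|\le K\varsigma$.

Let $\Omega(u)$ be the event that $|\widehat\phi-\phi|\le\lambda(u)/2$ at both $u$ and $\tilde u$. Its probability is bounded as stated, because $\E|\widehat\phi-\phi|^2\le1/n$. We have $H(u)=\frac n{4u_1u_2}\log(a/a')$, where $a=|\widehat\phi(\tilde u)\phi(u)|^2$ and $a'=|\widehat\phi(u)\phi(\tilde u)|^2$. On $\Omega(u)$ both numbers are at least $\lambda(u)^4/4$. Furthermore,
\[
|a-a'|=\big|\widehat\Gamma|\phi(u)|^2-\Gamma|\widehat\phi(u)|^2\big|\le|\widehat\Gamma-\Gamma|+2|\Gamma||\widehat\phi(u)-\phi(u)|,
\]
so $\E|a-a'|\le K\varsigma/\sqrt n$. We conclude with $|\log(a/a')|\le|a-a'|/(a\wedge a')$.
\end{proof}

\subsection*{End of the proof of Theorem \ref{upbo}}

We check that the frequencies in $\cU_n$ are admissible, and that the averages of $J$ and $|D|$ over $\cU_n$ are at most $Kw_n$.

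In cases (a) and (b), Lemma \ref{J} gives $J\le KU^{-2\gamma(r\wedge r_1)}\le Kw_n$. This settles $\cL$. For $\cA$, condition \eqref{edge} forces $r_2<2$ in these cases, so the frequency is admissible. In case (a), $I\le KU^{r_1+r_2-2}/n=o(U^{r-2})$ because $r_1+r_2<2+r$. In case (b), $I\le KU^{r_2-1}/n=o(n^{-1/2})$. Lemma \ref{det} applies.

In case (c), \eqref{V} gives
\begin{equation}\label{UV}
U^2V=\big(U^{r_1+r_2-r}/n\big)^{1/(r_2-q)}\ge1,\qquad V\le n^{-1/(2-q)} .
\end{equation}
All coordinates of the frequencies lie between $c/(UV)$, which tends to infinity, and $cU$. They are therefore admissible if $r_2<2$. They are also admissible if $r_1=r_2=2$ and $24Mc^2\le1$, since then $U=\sqrt n$. If $r_1<r_2=2$, then \eqref{edge} shows that $U^2V$ exceeds a positive power of $n$. Hence $u_2=c/(UV)=o(\sqrt n)$, and the single frequency is admissible.

By the choice of $V$,
\[
n^{-1}U^{r_1-1}(UV)^{1-r_2}=V^{1-q}.
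\]
Lemmas \ref{J} and \ref{I}, or the pointwise bound on $I$ when $r_1<r_2$, give $\sum_{u\in\cU_n}(J(u)+I(u))\le KV^{1-q}$. The averages of $J$ and $|D|$ are thus at most $KV^{1-q}/(N+1)$. If the rate is parametric, $V^{1-q}\le n^{-1/2}$. Otherwise \eqref{UV} gives $N+1\asymp\ell_n$, and $V^{1-q}/\ell_n=w_n$.

It remains to treat the stochastic error. In all cases $|\cU_n|\le K\log n$, and every $u\in\cU_n$ satisfies $u_1u_2\ge c^2\sqrt n$ and $\lambda(u)\ge\frac12e^{-6Mc^2U^2/n}$. For small $c$, the event $\Omega_n=\bigcap_{u\in\cU_n}\Omega(u)$ has probability tending to one, uniformly over the class. Lemma \ref{sto} and Jensen's inequality give
\[
\E\bigg[\mathbf 1_{\Omega_n}\frac1{|\cU_n|}\sum_{u\in\cU_n}|H(u)|\bigg]\le Ke^{24Mc^2U^2/n}\big(w_nn^{-1/2}\big)^{1/2}.
\]
If the rate is parametric, the exponential is bounded. Otherwise it is at most $n^{24Mc^2}$, while $\sqrt n\,w_n$ exceeds a fixed positive power of $n$. For small $c$ the right side is at most $Kw_n$ in both cases. Markov's inequality completes the proof.\qed

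\section{Lower Bound}\label{low}

For $0\le\theta\le M/4$ let $C_\theta=\left(\begin{smallmatrix}M/2&\theta\\ \theta&M/2\end{smallmatrix}\right)$. We use the standard testing bound \citep[Chapter 2]{T}. Suppose that two priors on $\cC$ have $C^{12}=\theta$ and $C^{12}=0$ respectively, and that the resulting laws of the sample are at total variation distance $d$. Then
\begin{equation}\label{lecam}
\inf_{T_n}\sup_{X\in\cC}\Pm(|T_n-C^{12}|\ge\theta/2)\ge(1-d)/2 .
\end{equation}

\begin{lemma}[No jumps]\label{BM}
The conclusion of Theorem \ref{lobo} holds with $n^{-1/2}$ in place of $w_n(\cC)$.
\end{lemma}

\begin{proof}
Take Brownian motions with covariances $C_\theta$ and $C_0$, where $\theta=M/(4\sqrt n)$. The Kullback--Leibler divergence of the samples is $-\frac n2\log(1-\frac1{4n})\le\frac14$. By Pinsker's inequality, $d\le1/2$.
\end{proof}

\subsection{Two-hypothesis test}

From now on $U=(56\,n\log n/M)^{1/2}$, and $V$ is given by \eqref{V} with this $U$. We use a small constant $\eps\in(0,1)$, on which the constants $K$ do not depend.

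We identify integrable functions with signed measures. The Fourier transform of $G$ is $\cF G(u)=\int e^{i\langle u,x\rangle}G(dx)$, and $\|G\|$ is its total variation norm. Put
\[
\psi_G(u)=\int\big(e^{i\langle u,x\rangle}-1-i\langle u,x\rangle\big)G(dx),\qquad
\cN(G)=\int\big(|x_1x_2|^q+|x_1|^{r_1}+|x_2|^{r_2}\big)|G|(dx).
\]
We use $\cF G$ and $\psi_G$ on the line as well. Mass at the origin affects neither $\psi_G$ nor $\cN(G)$, and is discarded when a measure serves as a L\'evy measure. If $G$ has total mass zero and first moments zero, then $\psi_G=\cF G$. For $\|\zeta\|<1$ define
\[
\log(\delta_0+\zeta)=\sum_{m\ge1}(-1)^{m-1}\zeta^{*m}/m,
\]
so that $\exp\cF\log(\delta_0+\zeta)=1+\cF\zeta$.

We shall construct a number $\theta$ and random finite nonnegative measures $F,F'$ on $\R^2$, each with finitely many possible values, which have the following properties.

\begin{property}\label{p1}
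All realizations satisfy $\cN(F)\le M$ and $\cN(F')\le M$.
\end{property}

\begin{property}\label{p2}
For $|u|\le U$ we have $\E e^{\psi_{F'}(u)/n}=e^{-\theta u_1u_2/n}\,\E e^{\psi_F(u)/n}$.
\end{property}

Under the first prior we draw an independent copy of $F$ for each sampling interval, and use on that interval the exponent $\Psi_t(u)=-\frac12\langle C_\theta u,u\rangle+\psi_F(u)$. The second prior uses $C_0$ and $F'$. The drift satisfies $|b_t^{(k)}|\le\int_{|x_k|>1}|x_k|\,dF\le M$, because $r_k\ge1$. By Property \ref{p1}, each draw therefore defines a member of $\cA$. If $F$ and $F'$ are not random, the two processes belong to $\cL$.

\subsection{Construction of the co-jump measure for L\'evy processes}

Fix an even, smooth, compactly supported function $\chi$ equal to one on $[-1,1]$. Let $\kappa$ be the real Schwartz function with $\cF\kappa(v)=iv\chi(v)$, and put $\kappa_a(x)=a^{-2}\kappa(x/a)$. Then, for $0\le s\le2$,
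\begin{equation}\label{kappa}
\cF\kappa_a(v)=iv\chi(av),\qquad\int\kappa_a=0,\qquad\int x\kappa_a=1,\qquad\int|x|^s|\kappa_a|\le Ka^{s-1}.
\end{equation}

\begin{prop}\label{levy}
There are non-random $F,F'$ satisfying Properties \ref{p1} and \ref{p2} with $\theta=\eps U^{-2\gamma(r\wedge r_1)}$, provided $\eps$ is small.
\end{prop}

\begin{proof}
Let $\alpha=r\wedge r_1$, $a=U^{-r/(2\alpha-r)}$, $a'=1/U$ and $\Lambda=a^{-\alpha}$. Then $a\le a'$ and $\theta=\eps\Lambda aa'$. Put $G=\theta\,\kappa_a\otimes\kappa_{a'}$, and let $F'=G^+$ and $F=G^-$ be its positive and negative parts. For $|u|\le U$ we have $\psi_G(u)=\cF G(u)=-\theta u_1u_2$, which is Property \ref{p2}. By \eqref{kappa},
\[
\cN(G)\le K\eps\Lambda\big((aa')^q+a^{r_1}+U^{-r_2}\big).
\]
Here $\Lambda(aa')^q=1$ and $\Lambda a^{r_1}\le1$. The inequality $\Lambda U^{-r_2}\le1$ is equivalent to $2/r\ge1/\alpha+1/r_2$, which follows from \eqref{range}. So $\cN(G)\le K\eps$.
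\end{proof}

\subsection{Construction of the time-varying jumps on the axes}

In this subsection and the next we assume \eqref{edge} and $r_1+r_2\ge2+r$. We begin with a lemma that turns signed perturbations into infinitely divisible laws, at the price of a fixed convolution factor.

Let $p_a(x)=\frac3{2a}(1+|x|/a)^{-4}$. Call a finite nonnegative linear combination of these probability densities an \emph{envelope}. For an envelope $\nu$ put $\nu^\circ=\nu-\|\nu\|\delta_0$.

\begin{lemma}\label{ID}
Let $\nu,\bar\nu$ be envelopes of mass at most $1/660$, and let $\xi\in\{0,2\}$. Let $g$ satisfy $|g|\le\nu/2$ and $\int g=\int xg=0$. Put $\zeta=\nu^\circ-\xi\bar\nu^\circ+g$. Then there is a function $f$ with $0\le f\le6(\nu+\bar\nu)$ and
\[
e^{\psi_f}=e^{3\psi_{\bar\nu}}(1+\cF\zeta).
\]
\end{lemma}

\begin{proof}
Let $\Gamma=2\nu+2\bar\nu$ and $\mu=\|\Gamma\|$, so that $33\mu\le1/5$. The function $\Gamma$ is even and nonincreasing in $|x|$, and $\Gamma(x/2)\le16\Gamma(x)$. In the integral defining $\Gamma*\Gamma(x)$, one of the two arguments has modulus at least $|x|/2$. Hence $\Gamma*\Gamma\le32\mu\Gamma$.

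The measure $\zeta$ consists of the density $z=\nu-\xi\bar\nu+g$ and an atom at zero, and $|\zeta|\le\mu\delta_0+\Gamma$. The density part of $\zeta^{*m}$ is therefore bounded in modulus by
\[
\sum_{m'=1}^m\binom m{m'}\mu^{m-m'}(32\mu)^{m'-1}\Gamma\le\frac{33}{32}(33\mu)^{m-1}\Gamma .
\]
So $\log(\delta_0+\zeta)$ consists of an atom at zero and a density $z'$ with
\[
|z'-z|\le\sum_{m\ge2}(33\mu)^{m-1}\Gamma\le\Gamma/4 .
\]
Put $f=z'+3\bar\nu$. Then $f\ge\nu/2-2\bar\nu-\Gamma/4+3\bar\nu=\bar\nu/2\ge0$ and $f\le6(\nu+\bar\nu)$. Each $\zeta^{*m}$ has mass zero and first moment zero. Thus $\psi_{z'}=\cF\log(\delta_0+\zeta)$, which gives the identity.
\end{proof}

We now choose the scales. Let $\tau=1$ if $r_1=r_2$. If $r_1<r_2$, let $\tau$ be the midpoint of the interval $\big(\frac{r_1-1}{r_2-1},1\big)$. In this section $N=\lceil\tau^{-1}\log_2(U^2V)\rceil$. For $j=0,\dots,N$ and $k=1,2$ set
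\[
a_{1,j}=\frac{2^j}U,\qquad a_{2,j}=\frac{2^{\tau j}}U,\qquad t_{k,j}=\frac\eps{U+na_{k,j}^{r_k-1}} .
\]
The scales of the two components are paired along the staircase
\[
\cI=\big\{(j,l)\in\{0,\dots,N\}^2:\ j+l\in\{N,N+1\}\big\},
\]
with signs $\sigma_{jl}=1$ if $j+l=N+1$ and $\sigma_{jl}=-1$ if $j+l=N$. Define $\theta$ by requiring that
\[
\pi_{jl}=\frac\theta{n\,t_{1,j}t_{2,l}},\qquad(j,l)\in\cI,
\]
be a probability distribution.

\begin{lemma}\label{size}
We have $\theta\asymp\eps^2V^{1-q}/\ell_n$ and $\sum_{\cI}(a_{1,j}a_{2,l})^{q-1}\le K\ell_nV^{q-1}$.
\end{lemma}

\begin{proof}
By \eqref{UV}, $N\asymp\log\log n$ if $r_1+r_2=2+r$, and $N\asymp\log n$ otherwise. By \eqref{edge}, the second case occurs whenever $r_2=2$.

On $\cI$ we have $a_{2,l}\asymp UV2^{-\tau j}$. With $\vartheta=\tau(r_2-1)-(r_1-1)$, formula \eqref{V} then gives
\[
(a_{1,j}a_{2,l})^{q-1}\asymp V^{q-1}2^{-j(1-\tau)(1-q)},\qquad
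na_{1,j}^{r_1-1}a_{2,l}^{r_2-1}\asymp V^{q-1}2^{-j\vartheta}.
\]
If $r_1<r_2$, both expressions decay geometrically in $j$. If $r_1=r_2$, both are of order $V^{q-1}$, and $|\cI|=2N+1\asymp\ell_n$. This proves the second claim.

For the first, write $\eps/t_{k,j}=na_{k,j}^{r_k-1}(1+e_{k,j})$, where $e_{k,j}=n^{-1}U^{r_k}(Ua_{k,j})^{1-r_k}$. Then
\[
\frac{\eps^2}\theta\asymp V^{q-1}\sum_{\cI}2^{-j\vartheta}(1+e_{1,j})(1+e_{2,l}).
\]
We have $e_{k,j}\le1$ if $r_k<2$, and $e_{k,j}\le KN2^{-\tau j}$ if $r_k=2$. Recall that $j+l\ge N$ on $\cI$. If $r_1=r_2$, the sum is therefore of order $N$. If $r_1<r_2$, then $r_1<2$ and $\vartheta>0$, so the sum lies between $1$ and $K+KN^22^{-N(\vartheta\wedge\tau)}$. In both cases it is of order $\ell_n$.
\end{proof}

Choose $K_0$ with $|\kappa|\le K_0p_1$, and define
\[
g_{k,j}=t_{k,j}\big(\kappa_{a_{k,j}}-\kappa_{1/U}\big),\qquad
\nu_{k,j}=2K_0t_{k,j}\big(a_{k,j}^{-1}p_{a_{k,j}}+Up_{1/U}\big).
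\]
Then $|g_{k,j}|\le\nu_{k,j}/2$ and $\int g_{k,j}=\int xg_{k,j}=0$. Since $a_{k,j}\ge1/U$ and $r_k\ge1$,
\begin{equation}\label{mom}
\int(1+U|x|)\nu_{k,j}\le KUt_{k,j}\le K\eps,\qquad\int|x|^{r_k}\nu_{k,j}\le Kt_{k,j}a_{k,j}^{r_k-1}\le\frac{K\eps}n .
\end{equation}

Draw independently $(j,l)$ from $\pi$, $\xi$ uniformly from $\{0,2\}$, and $s$ uniformly from $\{-1,1\}$. Put $\bar\nu_1=\E\nu_{1,j}$, $\bar\nu_2=\E\nu_{2,l}$ and
\[
\zeta_1=\nu_{1,j}^\circ-\xi\bar\nu_1^\circ+s\,g_{1,j},\qquad\zeta_2=\nu_{2,l}^\circ-\xi\bar\nu_2^\circ+s\,\sigma_{jl}\,g_{2,l}.
\]
For small $\eps$, Lemma \ref{ID} applies to $\zeta_1,\zeta_2$ and gives functions $f_1,f_2$. Let
\[
F'_{\rm ax}=n(f_1\otimes\delta_0+\delta_0\otimes f_2),
\]
and let $F_{\rm ax}$ be defined in the same way with $s=0$. These random measures live on the axes, so they produce no co-jumps. By \eqref{mom},
\begin{equation}\label{axcost}
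\cN(F_{\rm ax})\le K\eps,\qquad\cN(F'_{\rm ax})\le K\eps .
\end{equation}

\subsection{Characteristic functions and the correcting co-jumps}

Since $\E\xi=1$, we have $\E\zeta_1=\E\zeta_2=0$. Since $\E\xi^2=2\E\xi$, the terms $\bar\nu_1^\circ\otimes\bar\nu_2^\circ$ cancel in $\E(\zeta_1\otimes\zeta_2)$; this is the purpose of $\xi$. What remains is $P+Q$, where
\[
P=\sum_{\cI}\pi_{jl}\,\nu_{1,j}^\circ\otimes\nu_{2,l}^\circ,\qquad Q=\sum_{\cI}\pi_{jl}\sigma_{jl}\,g_{1,j}\otimes g_{2,l}.
\]
With $B(u)=\exp(3\psi_{\bar\nu_1}(u_1)+3\psi_{\bar\nu_2}(u_2))$, Lemma \ref{ID} therefore gives
\begin{equation}\label{mix}
\E e^{\psi_{F'_{\rm ax}}/n}=B\,(1+\cF P+\cF Q),\qquad\E e^{\psi_{F_{\rm ax}}/n}=B\,(1+\cF P).
\end{equation}

On the staircase, each $j\ge1$ occurs once with each sign, while $j=0$ occurs only with the sign $-1$. The same is true of $l$. Hence
\[
\sum_{\cI}\sigma_{jl}=-1,\qquad\sum_{\cI}\sigma_{jl}\kappa_{a_{1,j}}=\sum_{\cI}\sigma_{jl}\kappa_{a_{2,l}}=-\kappa_{1/U}.
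\]
As $\pi_{jl}t_{1,j}t_{2,l}=\theta/n$, expanding the products in $Q$ yields the key identity
\begin{equation}\label{tel}
nQ=\theta\,\kappa_{1/U}\otimes\kappa_{1/U}+G_0,\qquad G_0=\theta\sum_{\cI}\sigma_{jl}\,\kappa_{a_{1,j}}\otimes\kappa_{a_{2,l}} .
\end{equation}
On $|u|\le U$ the first term acts exactly like a Brownian covariance $\theta$. We show that everything else can be absorbed by co-jumps allowed in the class.

\begin{prop}\label{add}
For small $\eps$ and large $n$ there are $F,F'$ satisfying Properties \ref{p1} and \ref{p2}, with $\theta$ as in Lemma \ref{size}.
\end{prop}

\begin{proof}
Let $\omega(x)=(1+U|x_1|)(1+U|x_2|)$. The norm $\|G\|_\omega=\int\omega\,d|G|$ dominates $\|G\|$ and is submultiplicative under convolution. Put $W=|P|+|Q|$. By \eqref{mom},
\begin{equation}\label{W}
\|W\|_\omega\le KU^2\sum_{\cI}\pi_{jl}t_{1,j}t_{2,l}\le K\theta\log^2n,\qquad\int|x_k|^{r_k}dW\le\frac Kn .
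\end{equation}
Lemma \ref{size} and \eqref{UV} give $\theta\le Kn^{-(1-q)/(2-q)}$, so $\|W\|_\omega\to0$. We may thus define
\[
G=n\log(\delta_0+P+Q)-n\log(\delta_0+P)-\theta\,\kappa_{1/U}\otimes\kappa_{1/U},
\]
and we set
\[
F=F_{\rm ax}+G^+,\qquad F'=F'_{\rm ax}+G^- .
\]
The transforms $\cF P$ and $\cF Q$ vanish on both axes, and hence so does $\cF G$. Both marginals of $G$ are thus zero, and $\psi_G=\cF G$. By \eqref{mix}, for $|u|\le U$,
\[
\frac{\E e^{\psi_{F'}(u)/n}}{\E e^{\psi_F(u)/n}}=\frac{1+\cF P(u)+\cF Q(u)}{1+\cF P(u)}\,e^{-\cF G(u)/n}
=\exp\Big(\frac\theta n\cF\kappa_{1/U}(u_1)\cF\kappa_{1/U}(u_2)\Big)=e^{-\theta u_1u_2/n}.
\]
This is Property \ref{p2}.

For Property \ref{p1}, the logarithmic series and \eqref{tel} show that $G=G_0+G_1$ with $|G_1|\le n\sum_{m\ge2}W^{*m}$. By \eqref{kappa} and Lemma \ref{size},
\[
\int|x_1x_2|^qd|G_0|\le K\theta\sum_{\cI}(a_{1,j}a_{2,l})^{q-1}\le K\eps^2 .
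\]
By \eqref{kappa} and the definitions of $\pi_{jl}$ and $t_{k,j}$,
\[
\int|x_1|^{r_1}d|G_0|\le K\sum_{\cI}\pi_{jl}\big(nt_{1,j}a_{1,j}^{r_1-1}\big)\frac{t_{2,l}}{a_{2,l}}\le K\eps^2,
\]
and likewise for the second coordinate.

For $G_1$ we use $|x_1x_2|^q\le U^{-2q}\omega(x)$ and \eqref{W}:
\[
\int|x_1x_2|^qd|G_1|\le KnU^{-2q}\|W\|_\omega^2\le Kn^{1-q}\theta^2\log^4n\le Kn^{-\frac{q(1-q)}{2-q}}\log^4n\to0 .
\]
Finally, $|y_1+\dots+y_m|^{r_k}\le m(|y_1|^{r_k}+\dots+|y_m|^{r_k})$ implies
\[
\int|x_k|^{r_k}d|G_1|\le n\sum_{m\ge2}m^2\|W\|^{m-1}\int|x_k|^{r_k}dW\le K\|W\|\to0 .
\]
Together with \eqref{axcost}, these bounds show that $\cN(F)$ and $\cN(F')$ are at most $K\eps+o(1)$.
\end{proof}

\subsection{Total variation distance}

\begin{lemma}\label{TV}
If Properties \ref{p1} and \ref{p2} hold and $\theta\le M/4$, the laws of the sample under the two priors are at total variation distance at most $K/n$.
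\end{lemma}

\begin{proof}
After averaging over either prior, the increments are i.i.d. By Property \ref{p2}, the two characteristic functions of an increment agree on $|u|\le U$. Both are bounded in modulus by $e^{-M|u|^2/(8n)}$, since the eigenvalues of $C_\theta$ and $C_0$ are at least $M/4$. By Fourier inversion, the two densities differ everywhere by at most
\[
K\int_{|u|>U}e^{-M|u|^2/(8n)}du\le Kne^{-MU^2/(8n)}=Kn^{-6}.
\]
By Property \ref{p1} and $1\le r_k\le2$, an increment has first absolute moment at most $K$ under both laws. Splitting $\R^2$ at the circle of radius $n^2$, we bound the total variation distance for one increment by $Kn^4n^{-6}+Kn^{-2}$. For $n$ increments it is at most $n$ times as large.
\end{proof}

\subsection*{End of the proof of Theorem \ref{lobo}}

If the rate is parametric, Lemma \ref{BM} applies. Otherwise use Proposition \ref{levy} for $\cL$, and also for $\cA$ when $r_1+r_2<2+r$. Use Proposition \ref{add} for $\cA$ when $r_1+r_2\ge2+r$. In each case $\theta\to0$, and for fixed $\eps$ the ratio $\theta/w_n(\cC)$ is bounded away from zero. Lemma \ref{TV} and \eqref{lecam} finish the proof.\qed

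\section{Discussion}\label{disc}

The table compares the rate \eqref{old} of \citet{P19}, which concerns L\'evy processes, with the minimax rates found here.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c|c|}
\hline
$(r,r_1,r_2)$&Rate \eqref{old}&Minimax on $\cL$&Minimax on $\cA$\\
\hline
$(6/5,\,1,\,3/2)$&$(n\log n)^{-2/5}$&$n^{-1/2}$&$n^{-1/2}$\\
$(7/5,\,6/5,\,9/5)$&$(n\log n)^{-3/10}$&$(n\log n)^{-9/25}$&$(n\log n)^{-9/25}$\\
$(3/2,\,8/5,\,8/5)$&$(n\log n)^{-1/4}$&$(n\log n)^{-1/4}$&$(n\log n)^{-1/4}$\\
$(3/2,\,7/4,\,7/4)$&$(n\log n)^{-1/4}$&$(n\log n)^{-1/4}$&$n^{-1/4}/\log\log n$\\
$(1,\,7/4,\,7/4)$&$n^{-1/2}$&$n^{-1/2}$&$n^{-2/5}/\log n$\\
$(1,\,2,\,2)$&$n^{-1/2}$&$n^{-1/2}$&$n^{-1/3}/\log n$\\
\hline
\end{tabular}
\end{center}

For $r_1=r_2=\beta$, the parametric rate is attainable on $\cL$ if and only if $r\le1$. On $\cA$ it is attainable if and only if $r\le1$ and $r+2\beta\le4$.

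When $r$ equals the harmonic mean of $r_1$ and $r_2$, we have $\gamma(r_1)=\frac12(1+r_2/r_1-r_2)$. This exponent already occurs in the speed found by \citet{M17} for the truncated realized covariance under dependent stable jumps, with a threshold close to $n^{-1/2}$; see also \citet[Section 8]{P19}. Theorems \ref{upbo} and \ref{lobo} show that it is the minimax exponent over the whole nonparametric class, and they supply the logarithm.

One logarithmic gap remains. Suppose that \eqref{edge} fails, that is, $r_2=2$ and $r_1\le r$. The frequency $(1,c\sqrt n)$ is admissible for small $c$, and Lemmas \ref{J}, \ref{det} and \ref{sto} show that it attains $n^{-\gamma(r_1)}$ on $\cA$. The lower bound $w_n(\cL)$ holds on $\cA$ as well. The two agree if $r_1=1$. If $r_1>1$ they differ by the factor $(\log n)^{\gamma(r_1)}$, and we do not determine the exact rate.

Finally, our frequencies depend on the indices and on $M$, and our least favourable L\'evy measures may change at every sampling time. We have not treated adaptation, or classes with a prescribed smoothness of $t\mapsto F_t$.

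\end{document}
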